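# Regularized decomposition of block-structured robust problems with finite convex coupling: an oracle bound logarithmic in the number of blocks

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the minimization of $m$ block costs over arbitrary compact sets, plus a finite convex worst-case function of a $T$-dimensional aggregate, known through an exact first-order oracle. Van Ackooij, Lebbe and Malick proved finite termination of a regularized cutting-plane method for this problem, without an iteration bound. We use another regularization, which raises each cut by a fraction of its linearization error at a stability center. Suppose that the coupling is $L$-Lipschitz, that each block moves the aggregate by at most $r$, and that $\kappa=Lr/\delta\ge1$. Our method stops after $10(T+1)\ln(m+1)+(160(T+2)\kappa)^{(T+1)(T+2)}$ oracle calls at most, however inexactly the master problems are solved. Its error is at most $\delta$ plus the gap of the last master problem. With exact masters it is therefore $\delta$-optimal for the nonconvex problem itself. For fixed $T$ and $\kappa$, the earlier bounds known to us for arbitrary compact blocks are polynomial in $m$. We also show that deterministic methods need order $T\log m$ calls, and at least $(\kappa/18)^{T/2}-1$ calls. These bounds count oracle calls, not running time.

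**Keywords** Block-structured problems · robust optimization · cutting-plane methods · oracle complexity · Steinitz lemma

**Mathematics Subject Classification** 90C26 · 90C60 · 49M27

## 1 Introduction

### 1.1 Robust problems with nonconvex blocks

We study the problem

$$F^*=\min_{x\in X_1\times\dots\times X_m}F(x),\qquad F(x)=\sum_{i=1}^m f_i(x_i)+\Psi\Big(\sum_{i=1}^m A_ix_i\Big),\tag{1}$$

where the $A_i$ are linear maps into $\mathbb R^T$ and $\Psi(y)=\sup_{\xi\in\mathcal D}\psi(y,\xi)$ is a worst-case cost. We write $X=\prod_iX_i$, $f(x)=\sum_if_i(x_i)$ and $Ax=\sum_iA_ix_i$. We fix any norm $\|\cdot\|$ on $\mathbb R^T$ and make two assumptions, with known constants $r,L>0$.

- **(H1)** Each $X_i$ is nonempty and compact, each $f_i$ is continuous, and each $A_iX_i$ has diameter at most $r$.
- **(H2)** The function $\Psi:\mathbb R^T\to\mathbb R$ is convex, and is $L$-Lipschitz on the set of points within distance $3r$ of $\operatorname{conv}(AX)$. An oracle returns its exact value and a subgradient at any given point.

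Every finite convex function has this Lipschitz property for some $L$, and $A$ may be the identity. Given a tolerance $\delta\in(0,Lr]$, we set $\kappa=Lr/\delta$.

Each oracle call is a maximization over the uncertainty set $\mathcal D$, which can be expensive. We ask how many calls are needed when the number of blocks is large.

### 1.2 Cutting planes, duality gaps, and integer data

Van Ackooij, Lebbe and Malick [1] solve (1) by cutting planes, treating each master problem by Lagrangian decomposition and a recovery heuristic. Their main result [1, Proposition 2] states that a proximal version of this scheme terminates, with an error bounded by the tolerance plus the last duality gap. They also allow $\Psi$ to take the value $+\infty$, under additional assumptions on the run.

Their proof uses compactness and gives no rate. Quantifying such arguments by packing, as in Mutapcic and Boyd [2], gives order $(m\kappa)^T$ calls for fixed $T$. An optimal uniform polyhedral approximation of $\Psi$ [3] lowers this to order $(m\kappa)^{T/2}$, which is still polynomial in $m$.

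A second approach convexifies the blocks. By the Shapley–Folkman lemma [4], the resulting gap is bounded independently of $m$ [5]. Efficient algorithms reach this accuracy [6, 7, 8], but their guarantees stop at the gap bound.

For integer data one can go below the gap. Following Eisenbrand and Weismantel [9] and Hunkenschröder, Pokutta and Weismantel [10], Dadush, Léonard, Rohwedder and Verschae [11] treat integer intervals $X_i$, linear costs, and an integer matrix $A$ with entries bounded by $a$. They reduce (1) to $m^T(Ta)^{O(T^2)}$ integer programs of dimension $T$, and remove the factor $m^T$ in special cases such as $f=0$. This is the work closest to ours. It relies on integrality: rounding real data with total error $\delta$ requires $a$ of order $m\kappa$ in general, which brings back a power of $m$.

Additive approximations for integer programs with few explicit linear constraints are studied in [12]. Centerpoint methods [13] give oracle bounds in terms of the Helly number of the feasible set, which (H1) does not bound.

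### 1.3 Contributions and organization

Under (H1) and (H2), we give a regularized cutting-plane method with three properties:

- it makes $O(T\log(m+1))$ oracle calls plus a number that is **independent of $m$**;
- this bound holds for any master solver, including the Lagrangian heuristics of [1];
- its error is at most $\delta$ plus the last master gap, and this gap can be made at most $\delta$ by blockwise computations that do not call the oracle.

The main ingredient is a recurrence property of Minkowski sums. From any feasible point one can move toward any other by a fraction that is bounded below independently of $m$, and land close to a feasible point. This lets us raise the cuts without losing all near-optimal solutions.

Section 2 gives two examples. Section 3 presents the method and its analysis, and Section 4 proves the lower bounds. Appendix A states the classical facts (F1)–(F6) used in the proofs.

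## 2 Examples

### 2.1 Unit-commitment

In the model of [1, Section 2.1], $A_ix_i$ is the output of unit $i$ over $T$ periods, and $\Psi$ is a worst-case sum of piecewise affine imbalance penalties. For the $\ell_1$ norm, one can take for $L$ the largest absolute penalty slope, and for $r$ the largest diameter of a unit's set of output profiles. Neither constant grows when similar units or further scenarios are added.

### 2.2 A difficulty with proximal regularization

The accuracy claim of [1, Proposition 2] needs a correction. Take $X=\{0,1\}$, $f=0$, $\Psi(x)=-x$, stability center $0$ and prox-parameter $1/4$. The proximal master minimizes $-x+2x^2$ over $X$. Its solution is $0$, with zero duality gap and zero predicted decrease. The method thus stops with error $1$, whatever the tolerance.

The proximal term must therefore appear in that error bound. The regularization below has a bias of at most $\delta/2$.

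## 3 A regularized cutting-plane method

We introduce the models in Section 3.1 and the recurrence property in Section 3.2. The algorithm is analyzed in Section 3.3, and its master problems are discussed in Section 3.4.

### 3.1 Raised cutting-plane models

Throughout, we use the constants

$$d=T+1,\qquad \rho=2Lr,\qquad \Gamma=32(d+1)\kappa,\qquad \theta=\Gamma^{-(d+1)}.$$

An oracle call at $y'$ yields a cut $\ell(y)=\Psi(y')+\langle g,y-y'\rangle\le\Psi(y)$. Its linearization error at a stability center $\hat y$ is $\alpha_\ell=\Psi(\hat y)-\ell(\hat y)\ge0$. If $\mathcal B_k$ is the set of cuts available at iteration $k$, our model and master problem are

$$\check\Psi_k(y)=\max_{\ell\in\mathcal B_k}\{\ell(y)+\theta\alpha_\ell\},\qquad \min_{x\in X}\ f(x)+\check\Psi_k(Ax).\tag{2}$$

Only the constant terms of the cuts have changed. The Lagrangian dual of (2) therefore splits into the same block subproblems as in [1, Lemma 1].

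The model need not lie below $\Psi$. Its effect is to draw iterates toward an interior point, as in the in-out method [14]. Nonconvex bundle methods also shift cuts, but downward [15].

It is convenient to treat the cost as an extra coordinate. Let
$$X_i^0=\{x_i\in X_i: f_i(x_i)\le\min_{X_i}f_i+Lr\},\qquad X^0=\prod_iX_i^0.$$
To *prune* $x\in X$ is to replace each $x_i\notin X_i^0$ by a minimizer of $f_i$ on $X_i$. Each replacement lowers $f$ by more than $Lr$ and moves $Ax$ by at most $r$. Hence pruning does not increase $f+\varphi\circ A$ for any function $\varphi$ that is $L$-Lipschitz on $AX$.

On $\mathbb R^d=\mathbb R^T\times\mathbb R$, define

$$|(y,s)|=L\|y\|+|s|,\qquad G(y,s)=s+\Psi(y),\qquad p(x)=(Ax,f(x)).$$

The set $S=p(X^0)$ is the Minkowski sum of the compact sets $S_i=\{(A_ix_i,f_i(x_i)):x_i\in X_i^0\}$, each of diameter at most $\rho$. We have $F=G\circ p$ and $F^*=\min_SG$.

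Let $u_1,\dots,u_d$ be an Auerbach basis (F1) for $|\cdot|$, and put

$$E=\operatorname{conv}\{0,\rho u_1,\dots,\rho u_d\},\qquad Y=\operatorname{conv}S+E.$$

The oracle will only be called at the $y$-components of points of $Y$. These lie within distance $2r$ of $\operatorname{conv}(AX)$. Thus $G$ is $1$-Lipschitz on $Y$, and each lifted cut $\bar\ell(y,s)=s+\ell(y)$ is a $1$-Lipschitz affine minorant of $G$.

### 3.2 Recurrence in Minkowski sums

The Shapley–Folkman lemma places every point of a segment with endpoints in $S$ within distance $d\rho$ of $S$. The next lemma finds one point of the segment that is much closer.

The proof adapts the Steinitz and pigeonhole argument that Eisenbrand and Weismantel [9] use for integer vectors. With real vectors the repetition is only approximate. We use it just once, so errors do not accumulate.

**Lemma 1 (Recurrence)** *Let $p,p'\in S$, $\eta>0$ and $\tau\in(0,1]$, and let $N\ge(1+2(2d+1)\rho/\eta)^d$ be an integer. There exist $z\in S$ and $t\in[\tau/N,\tau]$ such that*
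$$|z-(1-t)p-tp'|\le\eta.$$

*Proof* Write $p=\sum_ip_i$ and $p'=\sum_ip_i'$ with $p_i,p_i'\in S_i$. Put $w_i=p_i'-p_i$ and $W=p'-p$. Then $|w_i|\le\rho$ and $|W/m|\le\rho$.

The vectors $w_i-W/m$ sum to zero and have norm at most $2\rho$. By the Steinitz lemma (F2), we can renumber the blocks so that

$$\Big|\sum_{i\le n}w_i-\frac nmW\Big|\le2d\rho\qquad(0\le n\le m).$$

For $j=0,\dots,N$, set

$$n_j=\Big\lfloor\frac{j\tau m}{N}\Big\rfloor,\qquad b_j=\sum_{i\le n_j}w_i-\frac{j\tau}NW.$$

Then $|b_j|\le(2d+1)\rho$. By the packing bound (F3), there are indices $j<k$ with $|b_k-b_j|\le\eta$.

Let $z=p+\sum_{n_j<i\le n_k}w_i$ and $t=(k-j)\tau/N$. The point $z$ uses $p_i$ or $p_i'$ in each block, so $z\in S$. Finally, $z-p-tW=b_k-b_j$. ∎

### 3.3 The algorithm and its complexity

The first two steps find a stability center lying well inside a sublevel set of $G$. The remaining steps form the cutting-plane loop. All cuts are kept.

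- **(Step 0: Initialization)** Apply the center-of-gravity method (F4) to $G$ on $\operatorname{conv}S$, with $\lceil3d\ln(m+1)\rceil$ calls. Let $q$ be the best point found, and set $\lambda=G(q)+d\rho$. Using (F5), choose $x^0\in X^0$ with $|p(x^0)-q|\le d\rho$. Call the oracle at $Ax^0$.

- **(Step 1: Stability center)** Set $P=Y$ and $Q=q+E$, and repeat the following. Let $\beta_0,\dots,\beta_d$ be the barycentric coordinate functions of the simplex $Q$, and let $c_P$ be the centroid of $P$. Look for an index $j$ and a point
$$z\in Z:=\frac{d\,c_P+P}{d+1}\quad\text{with}\quad|\beta_j(z)|>2.$$
If there are none, leave the loop. Otherwise call the oracle at $z$, obtaining a cut $\ell$. If $G(z)\le\lambda$, replace vertex $j$ of $Q$ by $z$. If $G(z)>\lambda$, replace $P$ by $P\cap\{\bar\ell\le\lambda\}$.

  After the loop, let $c=(\hat y,\hat s)$ be the centroid of $Q$. Call the oracle at $\hat y$ and set $k=1$.

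- **(Step 2: Master problem)** By any method, obtain a point of $X$ and a lower bound $\Theta_k$ on the optimal value of (2). Prune the point to get $x^k\in X^0$. Set
$$M_k=f(x^k)+\check\Psi_k(Ax^k),\qquad\Delta_k=M_k-\Theta_k.$$

- **(Step 3: Oracle call)** Call the oracle at $Ax^k$, and add the cut to form $\mathcal B_{k+1}$. Set $U_k=\min_{0\le j\le k}F(x^j)$.

- **(Step 4: Stopping test)** If $U_k\le M_k+\delta/2$, return an iterate of value $U_k$. Otherwise increase $k$ and go to Step 2.

The function $G$ varies by at most $m\rho$ on $\operatorname{conv}S$, and $(1-1/e)^3<1/e$. Hence Step 0 gives

$$G(q)\le\min_{\operatorname{conv}S}G+\rho,\qquad F(x^0)\le\lambda\le F^*+(d+1)\rho.\tag{3}$$

Step 1 combines two classical rounding devices, simplex enlargement [16] and shallow cuts [17]. It provides the following estimates.

**Lemma 2 (Stability center)** *The loop of Step 1 makes at most $7d\ln(d(m+1))$ calls. When it ends, there is a norm $|\cdot|_Q$ on $\mathbb R^d$ such that:*

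*(a) $P$ has diameter at most $4(d+1)$ in this norm;*

*(b) every cut $\ell$ satisfies, for all $p,p'\in\mathbb R^d$,*
$$\bar\ell(p)-\bar\ell(p')\le(d+1)\big(\alpha_\ell+(d+2)\rho\big)\,|p-p'|_Q.$$

*Moreover, $G(c)\le F^*+(d+1)\rho$, and some $\hat p\in S$ satisfies $|\hat p-c|\le(d+1)\rho$.*

*Proof* Let $K=\{p\in Y:G(p)\le\lambda\}$. Initially $Q\subset K\subset P$, and both updates preserve these inclusions.

In the coordinates of the Auerbach basis, $E$ has volume $\rho^d/d!$, and $Y$ lies in a cube of side $(m+1)\rho$. The ratio $\operatorname{vol}P/\operatorname{vol}Q$ is thus initially at most $(d(m+1))^d$, and it is always at least $1$.

Replacing a vertex multiplies $\operatorname{vol}Q$ by $|\beta_j(z)|>2$.

Suppose instead that $P$ is cut, and write $z=(dc_P+p)/(d+1)$ with $p\in P$. Then $z$ is the centroid of $P'=(dP+p)/(d+1)\subset P$, and
$$\operatorname{vol}P'=\Big(\frac d{d+1}\Big)^d\operatorname{vol}P\ge e^{-1}\operatorname{vol}P.$$
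Since $\bar\ell(z)>\lambda$, the cut removes a closed half-space whose boundary passes through $z$. By (F6), it removes volume at least $e^{-2}\operatorname{vol}P$.

In both cases the ratio is multiplied by at most $1-e^{-2}\le e^{-1/7}$. This bounds the number of calls.

For the final simplex, define $|h|_Q=\max_j|\beta_j(c+h)-\beta_j(c)|$. Since $|\beta_j|\le2$ on $Z$, the set $Z$ has diameter at most $4$ in this norm. This proves (a).

As $c\in Q\subset Y$, some $c'\in\operatorname{conv}S$ satisfies $|c-c'|\le\rho$. Applying (F5) to $c'$ gives $\hat p$. By (3),

$$\lambda-(d+2)\rho=G(q)-2\rho\le G(c')-\rho\le G(c)\le\lambda\le F^*+(d+1)\rho.$$

It remains to prove (b). All barycentric coordinates of $c$ equal $1/(d+1)$, so $|h|_Q\le1/(d+1)$ implies $c+h\in Q$. For such $h$,

$$\bar\ell(c+h)-\bar\ell(c)\le\lambda-(G(c)-\alpha_\ell)\le\alpha_\ell+(d+2)\rho.$$

Since $\bar\ell$ is affine, (b) follows by scaling. ∎

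We now show that raising the cuts introduces only a small bias.

**Lemma 3 (Bias of the model)** *At every iteration, the optimal value of (2) is at most $F^*+\delta/2$.*

*Proof* Let $p^*$ minimize $G$ on $S$. Apply Lemma 1 to $p^*$ and $\hat p$ with

$$\eta=\delta/4,\qquad\tau=2/\Gamma,\qquad N=\lceil\Gamma^d\rceil.$$

These values are admissible because $1+2(2d+1)\rho/\eta=1+16(2d+1)\kappa\le\Gamma$. They satisfy

$$\tau/N\ge\theta,\qquad\tau(d+1)\rho=\delta/8.\tag{4}$$

Since $|\hat p-c|\le(d+1)\rho$, we obtain $z\in S$ and $t\in[\theta,\tau]$ with
$$|z-(1-t)p^*-tc|\le\delta/4+\delta/8.$$

For every cut $\ell$ we have $\bar\ell(p^*)\le F^*$ and $\bar\ell(c)=G(c)-\alpha_\ell$. Therefore

$$\begin{aligned}\bar\ell(z)+\theta\alpha_\ell&\le(1-t)F^*+tG(c)-(t-\theta)\alpha_\ell+3\delta/8\\&\le F^*+\tau(d+1)\rho+3\delta/8=F^*+\delta/2.\end{aligned}$$

Any $x\in X^0$ with $p(x)=z$ thus has master value at most $F^*+\delta/2$. ∎

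**Theorem 1 (Complexity of the regularized method)** *Assume (H1) and (H2), and let $0<\delta\le Lr$. Whatever points and lower bounds are supplied in Step 2, the algorithm stops after at most*

$$10(T+1)\ln(m+1)+\big(160(T+2)\kappa\big)^{(T+1)(T+2)}\tag{5}$$

*oracle calls. If it stops at iteration $k$, the returned point $\bar x\in X$ satisfies*

$$F(\bar x)-F^*\le\min\{\Delta_k+\delta,\ 2(T+2)Lr\}.$$

*In particular, $\bar x$ is $\delta$-optimal for (1) if $\Delta_k=0$.*

*Proof* At termination, Lemma 3 gives

$$U_k\le M_k+\delta/2=\Theta_k+\Delta_k+\delta/2\le F^*+\Delta_k+\delta.$$

The other error bound follows from $U_k\le F(x^0)$ and (3).

We now count the iterations at which the stopping test fails. Let $k$ be one of them, and put $p^k=p(x^k)\in S\subset Y$. Every $\ell\in\mathcal B_k$ satisfies

$$\bar\ell(p^k)+\theta\alpha_\ell\le M_k<U_k-\delta/2.\tag{6}$$

Since $U_k\le\lambda$ and $\mathcal B_k$ contains the cuts of Step 1, it follows that $p^k\in P$.

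Let $1\le j<k$, and let $\ell$ be the cut generated at $x^j$. Then $\bar\ell(p^j)=F(x^j)\ge U_k$, so (6) gives

$$\bar\ell(p^j)-\bar\ell(p^k)>\theta\alpha_\ell+\delta/2\ge\theta\big(\alpha_\ell+(d+2)\rho\big).$$

The last inequality follows from $\theta\le\tau/2$ and (4). Comparing with Lemma 2(b), the factor $\alpha_\ell+(d+2)\rho$ cancels, and we get

$$|p^j-p^k|_Q>\frac\theta{d+1}.$$

By Lemma 2(a) and (F3), the number of failed tests is at most

$$\Big(1+\frac{8(d+1)^2}\theta\Big)^d\le\big(9(d+1)^2\Gamma^{d+1}\big)^d\le\tfrac49(5\Gamma)^{d(d+1)}.$$

Here we used $9(d+1)^2\le\frac23\,5^{d+1}$ for $d\ge2$.

Steps 0 and 1 and the last iteration together make at most $10d\ln(m+1)+7d\ln d+4$ calls. Since $7d\ln d+4\le\frac59(5\Gamma)^{d(d+1)}$, the total is at most (5). ∎

The loop also retains the classical packing bound, which is smaller when $m$ is small. Indeed, (6) and $U_k\le F(x^k)$ give $\Psi(Ax^k)-\ell(Ax^k)>\delta/2$. Hence $\|Ax^j-Ax^k\|>\delta/(4L)$, and at most $(1+8m\kappa)^T$ tests fail.

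### 3.4 Solving the master problems

Lagrangian decomposition leaves $\Delta_k$ uncontrolled. We can control it with proximal block subproblems and list trimming, a standard device from knapsack approximation [18]. Put $h=\delta/(3mL)$, and consider

$$\min_{x_i\in X_i}\ f_i(x_i)+\frac L{2h}\|A_ix_i-u\|^2,\qquad u\in\mathbb R^T.\tag{7}$$

**Lemma 4 (A list for all master problems)** *By solving at most $m(1+6m\kappa)^T$ problems (7), and without calling the oracle, one can build a set $\tilde X\subset X$ of at most $(1+6m^2\kappa)^T$ points with the following property. For each $x\in X$, some $\tilde x\in\tilde X$ satisfies*
$$f(\tilde x)+L\|A\tilde x-Ax\|\le f(x)+\delta.$$

*Proof* By (F3), a ball of radius $r$ containing $A_iX_i$ has an $h$-net of at most $(1+6m\kappa)^T$ points. Solve (7) at each of them, and let $\tilde X_i$ be the set of solutions obtained.

Given $x_i\in X_i$, take a net point $u$ within distance $h$ of $A_ix_i$. Let $\tilde x_i$ be the corresponding solution, and put $a=\|A_i\tilde x_i-u\|$. Since $a\le a^2/(2h)+h/2$,

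$$f_i(\tilde x_i)+L\|A_i\tilde x_i-A_ix_i\|\le f_i(\tilde x_i)+\frac{La^2}{2h}+\frac{3Lh}2\le f_i(x_i)+2Lh.$$

We build lists of partial solutions block by block. At stage $i$, extend each stored partial solution by each element of $\tilde X_i$. Scan the results by increasing cost, and keep one only if its aggregate is farther than $h$ from all those already kept at this stage.

The aggregates lie in a set of diameter at most $mr$, so at most $(1+6m^2\kappa)^T$ are kept. The aggregate of each discarded solution is within $h$ of that of a kept solution of no greater cost. By the triangle inequality, each stage adds at most $2Lh+Lh$ to the loss. The total loss is at most $3mLh=\delta$. ∎

**Corollary 1** *Under the assumptions of Theorem 1, perform Step 2 by minimizing the master objective over $\tilde X$, and let $\Theta_k$ be this minimum less $\delta$. Then the algorithm returns a $2\delta$-optimal solution of (1) within the number of calls (5).*

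*Proof* The model is $L$-Lipschitz, so $\Theta_k$ is a valid lower bound by Lemma 4. Pruning does not increase the master objective, so $\Delta_k\le\delta$. ∎

Steps 0 and 1 also require centroids and a Shapley–Folkman rounding. These use only the block data and the stored cuts, and their cost is not counted in (5). Like the list $\tilde X$, they are realistic only for small $T$.

## 4 Lower bounds

In this section an algorithm knows the blocks, may compute without limit, and may query anywhere in $\mathbb R^T$. The oracle may return any subgradient.

Both constructions adapt classical ideas. The first is a resisting oracle in the style of Nemirovski and Yudin [19]. The second hides one point among many in convex position, as in lower bounds based on Helly numbers [13].

**Theorem 2 (Necessary number of calls)** *Let $\|\cdot\|$ be the maximum norm, and fix $m,T,L,r$ and $0<\delta\le Lr$. A deterministic algorithm that returns a $\delta$-optimal point for all instances satisfying (H1) and (H2) makes, on some instance with linear $f_i$, at least*

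$$\max\big\{T\lfloor\log_{32}(m\kappa)\rfloor,\ (\kappa/18)^{T/2}-1\big\}$$

*oracle calls.*

*Proof* *First bound.* Take $X_i=[-r/2,r/2]^T$, $A_i=I$ and $f_i=0$. Let $J=\lfloor\log_{32}(m\kappa)\rfloor$, which we may assume is positive. Suppose that the algorithm always makes fewer than $JT$ calls. Count its output as one more query, pad the sequence to $JT$ queries, and divide it into rounds $j=0,\dots,J-1$ of $T$ queries. Set

$$R_j=\frac{mr}2\,4^{-j},\quad L_j=L\,8^{-j},\quad\gamma_j=L_jR_j,\quad v_0=0,\quad v_{j+1}=v_j-\tfrac3{16}\gamma_j,\quad z^0=0.$$

We build $\Psi$ as a maximum of convex $L$-Lipschitz pieces. At the start of round $j$, add the piece $v_j+L_j(\|\cdot-z^j\|-R_j)$.

At a query $y$, choose a coordinate $l$ maximizing $|y_l-z^j_l|$ among those not yet used in this round. Let $\sigma_l\in\{-1,1\}$ be a sign of $y_l-z_l^j$, and add the piece $y'\mapsto v_j+L_j\sigma_l(y'_l-z^j_l)$. Answer with the value and a subgradient of the current maximum. At the end of the round, set $z^{j+1}=z^j-R_j\sigma/2$.

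We check that these answers remain valid. By the choice of $l$, later pieces of the same round do not exceed the answer at $y$. This answer is also at least

$$\omega_j(y)=v_j+L_j\max\{0,\|y-z^j\|-R_j\}.$$

At every point $y$, the pieces of round $j+1$ and the function $\omega_{j+1}$ are at most

$$v_{j+1}+L_{j+1}\|y-z^{j+1}\|\le v_j+\tfrac18L_j(\|y-z^j\|-R_j)\le\omega_j(y).$$

By induction, no later piece changes a reported value. The reported subgradients therefore remain valid too.

We have $\|z^J-z^j\|\le2R_j/3$ and $\|z^J-z^{j+1}\|\le R_j/6$. Hence $z^J\in AX$, and each piece of round $j$ is at most $v_j-\gamma_j/3$ at $z^J$. Since $v_j-v_J\le\frac3{16}\cdot\frac{32}{31}\gamma_j<\gamma_j/3$, we get $F^*\le v_J$.

Every query, including the output, has value at least

$$v_{J-1}=v_J+3Lmr\,32^{-J}\ge F^*+3\delta.$$

This contradicts $\delta$-optimality.

*Second bound.* Let $\varphi(y)=L\|y\|_2^2/(Tr)$. Choose a maximal family $y^1,\dots,y^n$ in $[-r/2,r/2]^T$ with pairwise Euclidean distances greater than $(\delta Tr/L)^{1/2}$. The balls of this radius cover the cube, and the Euclidean unit ball has volume at most $(2\pi e/T)^{T/2}$. Hence
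$$n\ge(\kappa/(2\pi e))^{T/2}\ge(\kappa/18)^{T/2}.$$

Let $X_1=\{(y^a,-\varphi(y^a)):1\le a\le n\}$, with $A_1(y,s)=y$ and $f_1(y,s)=s$. The other blocks are $\{0\}$, with zero cost. Let $\Psi$ be the maximum of the tangents $\ell_a$ to $\varphi$ at the points $y^a$. These tangents are $L$-Lipschitz, and $F=0$ on $X$. The oracle answers with an active tangent.

If the algorithm stops after at most $n-2$ calls, some index $b$ was neither used by the oracle nor selected as the output. Deleting $\ell_b$ from $\Psi$ changes no answer, and the output still has value $0$. But point $b$ now has value

$$-\min_{a\ne b}\frac L{Tr}\|y^a-y^b\|_2^2<-\delta,$$

so the output is not $\delta$-optimal. ∎

Thus, for the maximum norm, fixed $T$ and $\kappa$, and sufficiently large $m$, the optimal deterministic number of calls is $\Theta(T\log m)$, with absolute constants. The first instance above is convex, so in this regime nonconvex blocks cost only a constant factor.

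Theorem 1 cannot extend to arbitrary feasibility cuts. Take one block of $n$ points on a circle, and let $H_a$ be a closed half-plane containing all of them except point $a$. If $\Psi$ is the indicator function of $\bigcap_{a\ne b}H_a$, then only point $b$ is feasible. The same deletion argument shows that finding it takes $n-1$ calls in the worst case, and $n$ is arbitrary.

## 5 Conclusions

For a finite convex coupling with an exact oracle, raised cuts replace the finite termination result of [1] by an explicit bound that holds for any master solver. With accurate masters, the method goes below the duality gap. Beyond $O(T\log(m+1))$ preparatory calls, the number of calls it needs does not depend on the number of blocks.

The dependence on $m$ is optimal for deterministic methods, but the dependence on $\kappa$ is not settled: the best exponent lies between $T/2$ and $(T+1)(T+2)$. A similar gap between linear and quadratic exponents is discussed for integer programs in [11]. Our constants are large, and we make no claim of practical efficiency for long time horizons.

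## A Classical tools from convex geometry

The following facts hold in $\mathbb R^d$ with any norm.

**(F1) Auerbach's lemma.** There is a basis of unit vectors whose coordinate functionals have dual norm $1$.

**(F2) Steinitz lemma [20].** Finitely many vectors of norm at most $R$ that sum to zero can be ordered so that every partial sum has norm at most $dR$.

**(F3) Packing.** A ball of radius $R$ contains at most $(1+2R/a)^d$ points at pairwise distances greater than $a$. This follows by comparing the volumes of disjoint balls of radius $a/2$. A maximal such family is an $a$-net of the ball.

**(F4) Center-of-gravity method [21, Theorem 2.1].** Let $G$ be a finite convex function and $C$ a nonempty compact convex set. With at most $k$ first-order calls at points of $C$, the method finds $q\in C$ such that
$$G(q)-\min_CG\le(1-1/e)^{k/d}\big(\max_CG-\min_CG\big).$$
If $C$ has empty interior, the method is run in its affine hull.

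**(F5) Shapley–Folkman lemma [4].** Every point of $\operatorname{conv}\sum_iS_i$ can be written as $\sum_iq_i$ with $q_i\in\operatorname{conv}S_i$, where $q_i\in S_i$ for all but at most $d$ indices. If the $S_i$ have diameter at most $\rho$, the point is therefore within distance $d\rho$ of a point of $\sum_iS_i$.

**(F6) Grünbaum's inequality [22].** A closed half-space containing the centroid of a convex body contains at least a fraction $1/e$ of its volume.
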